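\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\QQ{{\mathbb Q}}
\def\ind{{\mathbb I}}
\def\eps{\varepsilon}
\def\Var{{\rm Var}}
\def\PGW{{\rm PGW}}
\def\ac{a_{\rm c}}
\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cN{{\mathcal N}}
\def\cT{{\mathcal T}}
\def\cW{{\mathcal W}}
\def\hH{\widehat{H}}
\def\<{\langle}
\def\>{\rangle}

\title{The Computational Threshold for Detecting\\ a Small Community in a Sparse Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take an Erd\H{o}s--R\'enyi graph on $N$ vertices with constant average degree $b$. A second random graph, of constant average degree $a$, may have been added on a hidden set of $N^{\kappa}$ vertices, with $\kappa<1/2$. The task is to decide whether this happened. Exhaustive search succeeds for every $a>1$, and Verzelen and Arias-Castro asked whether a polynomial-time test can come close.

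We answer this question in the low-degree framework, by finding a sharp threshold $\ac(b,\kappa)$ for every $b$ and $\kappa$. $(i)$ Above $\ac$, the community is detected in polynomial time, and also by a polynomial of degree $O(\log^2N)$. $(ii)$ Below $\ac$, no polynomial of degree $N^{\delta}$ strongly separates the two hypotheses, for some $\delta>0$. The lower bound conditions on an event that involves the background graph, and controls the conditioned likelihood ratio by analytic continuation.

The threshold is the point at which $\log a$ overtakes $\kappa(\log b-{\sf R})$, where ${\sf R}$ is the R\'enyi divergence of order $1/(1-\kappa)$ between two Galton--Watson trees. It lies strictly below the log-density prediction $b^{\kappa}$, exceeds $1$ for all $b>e$, and tends to $\sqrt{b/e}$ as $\kappa\to1/2$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Before looking for a cluster in a network, one would like to know whether there is one. The planted dense subgraph problem is the standard model of this question. Under the null hypothesis we observe an Erd\H{o}s--R\'enyi graph on $N$ vertices with average degree $b$. Under the alternative, each member of an unknown set of $n$ vertices has on average $a$ extra neighbors inside the set.

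Arias-Castro and Verzelen \cite{ACV14,VAC15} studied the statistical limits of this problem. Suppose that $a$ and $b$ are constants. If $n\gg\sqrt N$, it is enough to count edges. If $n\ll\sqrt N$ the edge count is useless, but a scan over subsets of vertices succeeds for every $a>1$, however large $b$ is. No efficient way to compute this scan is known. Verzelen and Arias-Castro asked whether a polynomial-time test can come close to it. Specifically, their Open Problem~3 \cite[Section 5.2]{VAC15} asks for such a test when $n^2=O(N)$, $b\to\infty$ and $a=O(1)$.

When the degrees are powers of $N$, the limits of efficient tests are understood at the level of exponents. For $n=N^{\kappa}$ with $\kappa<1/2$, subgraph counts succeed above the \emph{log-density threshold} \cite{BCC10}
\begin{align}
\log a=\kappa\log b\, ,\label{eq:LogDensity}
\end{align}
and low-degree polynomials fail below it \cite{DMW23}. These results locate $a$ up to a factor $N^{o(1)}$, so they say nothing about bounded degrees. For bounded degrees, a sharp threshold is known in a different setting: local algorithms recover a small set of linear size, at large $b$, precisely when $a>\sqrt{b/e}$ \cite{Mon15}. At $\kappa=1/2$ the two formulas disagree by a constant factor. We will see that they are two limits of one formula.

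\subsection{Main contributions}

Let $\mu_0$ be the law of the tree seen from a typical vertex outside the community, and $\mu_1$ the law of the tree seen from a vertex inside it. Let ${\sf R}_{\alpha}$ denote the R\'enyi divergence of order $\alpha$. Our main result (Theorem \ref{thm:Main}) shows that, for every $b>0$ and $\kappa\in(0,1/2)$, a phase transition occurs at the value $a=\ac(b,\kappa)$ where
\begin{align}
\log a-\kappa\big[\log b-{\sf R}_{1/(1-\kappa)}(\mu_1\|\mu_0)\big]\label{eq:Formula}
\end{align}
changes sign:
\begin{itemize}
\item For $a>\ac$, there is a polynomial-time test with vanishing error probabilities, and a polynomial of degree $O(\log^2N)$ that strongly separates the hypotheses.
\item For $a<\ac$, there is $\delta>0$ such that no polynomial of degree $N^{\delta}$ strongly separates them.
\end{itemize}
We always have $\ac<b^{\kappa}$, so the log-density threshold can be crossed in polynomial time. For $b>e$ we have $\ac\ge(b/e)^{\kappa}>1$. Hence there is an interval $1<a<\ac$ in which detection is possible and low-degree polynomials fail.

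Theorem \ref{thm:Growing}, which is much simpler, treats the regime $b\to\infty$ of Open Problem~3. For communities of polynomial size, the requested test does not exist among low-degree polynomials. It does exist if $a>1$ and $\log n\cdot\log b=o(\log N)$.

Our lower bounds are unconditional statements about polynomials. As usual, they are evidence, and not a proof, that all polynomial-time tests fail.

\subsection{Technical contributions}

The usual low-degree calculation is a second moment, whereas \eqref{eq:Formula} involves a moment of order less than two. To reach it we have to discard rare events of the following kind: a piece of the planted graph is surrounded by \emph{background} edges that make it look especially suspicious. Conditioning on the background destroys the explicit form of the Fourier coefficients, on which low-degree calculations normally rely.

We therefore work with the noise stability of the conditioned likelihood ratio, which is the generating function of its Fourier weights. We split it according to the overlap of two independent communities. At real noise rates, each term can be bounded using positivity. At complex noise rates a crude bound suffices. A continuation argument (Lemma \ref{lemma:Continuation}) turns these two estimates into a bound on the low-degree coefficients.

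\subsection{Paper outline}

Section \ref{sec:Model} defines the testing problem. Section \ref{sec:Tree} defines the threshold and describes its behavior. Section \ref{sec:Results} states the theorems, and Section \ref{sec:Related} compares them with earlier work. The proofs are in the appendices.

\subsubsection*{Notations}

A graph $H$ has $v(H)$ vertices and $e(H)$ edges, and $H[U]$ is its subgraph induced by $U$. The \emph{$r$-ball} around a vertex $u$ is the graph rooted at $u$ formed by the edges that have an endpoint at distance less than $r$ from $u$. Vertices at distance less than $r$ are its \emph{interior} vertices. Exploring a ball reveals exactly the pairs that contain an interior vertex. We write $\PGW(d)$ for the Galton--Watson tree with Poisson$(d)$ offspring. Unless stated otherwise, limits are taken as $N\to\infty$, and $C$ is a constant that may depend on the fixed parameters and change from line to line.

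\section{Model definition}\label{sec:Model}

Set
\begin{align*}
p=\frac bN\, ,\qquad q=\frac an\, ,\qquad \eps=\frac nN\, ,\qquad \theta=\frac ab\, ,\qquad \lambda=\frac{a^2}{b}\, .
\end{align*}
Let $G_0\sim G(N,p)$. Independently, let $S$ be a uniformly random set of $n$ vertices, and let $F$ contain each pair inside $S$ independently with probability $q$. We observe a graph $G$, with edge indicators $G_e$, and test
\begin{align*}
\QQ:\;\; G=G_0\qquad\mbox{against}\qquad \PP=\PP_a:\;\; G=G_0\cup F\, .
\end{align*}
A test is \emph{powerful} if both its error probabilities tend to zero. Except in Theorem \ref{thm:Growing}, $a$ and $b$ are positive constants and
\begin{align*}
n=N^{\kappa+o(1)}\, ,\qquad 0<\kappa<\frac12\, ,\qquad s\equiv\frac{\kappa}{1-\kappa}\in(0,1)\, .
\end{align*}
Thus $n\eps=N^{-\Omega(1)}$ and $n\eps^{s}=N^{o(1)}$.

In the notation of \cite{VAC15}, $\lambda_0=b$ and $\lambda_1=a+o(1)$. The $o(1)$ term is harmless, because the problem is monotone in $a$. Indeed, resample each pair from Bernoulli$(p)$ with probability $1-t$. This preserves $\QQ$ and turns $\PP_a$ into $\PP_{ta}$. It takes polynomial time, and averaging a polynomial over it increases neither its degree nor its variance.

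\section{The threshold via a tree recursion}\label{sec:Tree}

\subsection{Likelihood ratios on trees}

Let $\mu_0$ be the law of $\PGW(b)$. To define $\mu_1$, take a $\PGW(a)$ tree, which we call red, make each of its vertices the root of an independent $\PGW(b)$ tree, and forget the colors. Trees are rooted and unlabeled, and $\E_0,\E_1$ denote expectations under $\mu_0,\mu_1$.

The subtrees $\tau_i$ of the children of the root form a Poisson process. Its intensity is $b\mu_0$ in the first case and $b\mu_0+a\mu_1$ in the second. The likelihood ratio of the first $r$ generations is therefore given by
\begin{align}
W_0=1\, ,\qquad W_{r+1}(\tau)=e^{-a}\prod_{i}\big(1+\theta\, W_r(\tau_i)\big)\, .\label{eq:Recursion}
\end{align}
This is the belief propagation recursion of \cite{Mon15}, for a community of vanishing density. Under $\mu_0$, $(W_r)$ is a martingale with mean one. We define
\begin{align}
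\Theta(a)=a\,\theta^{s}\,\sup_{r}\E_0\big[W_r^{1+s}\big]\in(0,\infty]\, ,\qquad
\ac(b,\kappa)=\sup\{a>0:\ \Theta(a)\le1\}\, .\label{eq:ThetaDef}
\end{align}
Since ${\sf R}_{1+s}(\mu_1\|\mu_0)=s^{-1}\log\sup_r\E_0[W_r^{1+s}]$, the expression \eqref{eq:Formula} equals $(1-\kappa)\log\Theta(a)$.

For $t\in[0,1]$, write $W_r^{(t)}$ for the likelihood ratio with $a$ replaced by $ta$. Consider the following channel on trees. Keep each child of the root with probability $t$, apply the channel recursively to the kept subtrees, and add Poisson$((1-t)b)$ new children with independent $\mu_0$ subtrees. The channel preserves $\mu_0$, and changes the parameter of $\mu_1$ from $a$ to $ta$. By the data processing inequality,
\begin{align}
\E_0\big[(W_r^{(t)})^{1+s}\big]\le\E_0\big[W_r^{1+s}\big]\, .\label{eq:DataProcessing}
\end{align}
Hence $\Theta(ta)\le t^{1+s}\Theta(a)$. In particular, $\Theta(a)<1$ for $a<\ac$, and $\Theta(a)>1$ for $a>\ac$.

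\subsection{Bounds and large-degree asymptotics}

The next proposition is proved in Appendix \ref{sec:ProofThreshold}.

\begin{proposition}\label{propo:Threshold}
The threshold has the following properties.
\begin{itemize}
\item[$(i).$] $e^{\kappa-1}b^{\kappa}\le\ac<b^{\kappa}$. If $b\ge e$, then also $\ac\ge(b/e)^{\kappa}$.
\item[$(ii).$] For fixed $b$, $\ac\to\sqrt{b/e}$ as $\kappa\uparrow1/2$.
\item[$(iii).$] For fixed $\kappa$, as $b\to\infty$,
\begin{align*}
\ac=b^{\kappa}-\frac{\kappa+o(1)}{2(1-\kappa)}\;b^{3\kappa-1}\, .
\end{align*}
\end{itemize}
\end{proposition}

So \eqref{eq:LogDensity} is correct to leading order at large degree, although $b^{\kappa}-\ac$ diverges when $\kappa>1/3$.

\subsection{Algorithmic interpretation}

This subsection is informal and is not used in the proofs. Follow a path in $G$, and record the depth-$r$ tree that hangs off each of its vertices. Keep only the paths along which these trees have a prescribed empirical law $\nu$. The number of such paths grows with their length at the exponential rates
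\begin{align*}
h_0=\log b-D(\nu\|\mu_0)\quad\mbox{in $G_0$,}\qquad h_1=\log a-D(\nu\|\mu_1)\quad\mbox{in $F$,}
\end{align*}
where $D$ is the Kullback--Leibler divergence. For length $\ell$, we expect $Ne^{h_0\ell}$ paths in the background and $ne^{h_1\ell}$ in the community. For subgraphs with $\ell$ edges and two independent cycles, the counts are $e^{h_0\ell}/N$ and $e^{h_1\ell}/n$.

If $h_1>\kappa h_0$, then for one of these two shapes, and a suitable $\ell$ of order $\log N$, the first count vanishes while the second diverges. The largest value of $h_1-\kappa h_0$ is $(1-\kappa)\log(a\theta^s\E_0W_r^{1+s})$, which leads to \eqref{eq:ThetaDef}. Ignoring the hanging trees ($r=0$) gives \eqref{eq:LogDensity}.

\section{Rigorous results}\label{sec:Results}

\subsection{Exhaustive search}

We first recall what is possible without computational constraints.

\begin{proposition}[{\cite[Theorem 1]{VAC15}}]\label{propo:Scan}
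Assume $n/\log N\to\infty$, $n/N\to0$ and $\log b=o(\log(N/n))$. If $a>1$ is fixed, then a test that scans over vertex subsets for the largest ratio of edges to vertices is powerful.
\end{proposition}

\subsection{Efficient tests}

We use the following standard notion of success for a polynomial in the variables $(G_e)$, see \cite{BEH22}.

\begin{definition}
A sequence of functions $f=f_N$ \emph{strongly separates} $\PP$ and $\QQ$ if $\E_{\PP}f\neq\E_{\QQ}f$ and
\begin{align*}
\Var_{\PP}(f)+\Var_{\QQ}(f)=o\big((\E_{\PP}f-\E_{\QQ}f)^2\big)\, .
\end{align*}
\end{definition}

Thresholding such a function gives a powerful test. The weaker goal of beating a random guess has no threshold here: counting triangles achieves it for all $a,b>0$ \cite{VAC15}.

\begin{theorem}\label{thm:Main}
Fix $a,b>0$ and $\kappa\in(0,1/2)$, and let $n=N^{\kappa+o(1)}$.
\begin{itemize}
\item[$(a).$] If $a<\ac(b,\kappa)$, there is $\delta>0$ such that no polynomial of degree at most $N^{\delta}$ strongly separates $\PP$ and $\QQ$.
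\item[$(b).$] If $a>\ac(b,\kappa)$, there is a powerful test that runs in time $N^{O(1)}$. There is also a polynomial of degree $O(\log^2N)$ that strongly separates $\PP$ and $\QQ$.
\end{itemize}
\end{theorem}

The proof is in Appendices \ref{sec:ProofLower} and \ref{sec:ProofUpper}. Part $(a)$ rests on the following lemma, which does not involve graphs. In the application, $\Phi$ is a generating function of Fourier weights, and $u_m$ is the contribution of overlap $m$. The coefficients of $u_m$ may have either sign. We write $[z^j]u$ for the coefficient of $z^j$ in $u$.

\begin{lemma}\label{lemma:Continuation}
For each $N$, let $\Phi(z)=\sum_j\Phi_jz^j$ be a polynomial with nonnegative coefficients, written as a sum of polynomials $\Phi=\sum_{m=0}^{M}u_m+u_*$. Suppose that, for constants $C,c,\delta>0$, an integer $D\ge N^{\delta}$ and some $\beta=o(\log N)$:
\begin{enumerate}
\item[{\rm I.}] $|u_m(z)|\le Ce^{-cm}$ for all $m\le M$ and $z\in[-1,1]$;
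\item[{\rm II.}] $|u_m(z)|\le Ce^{\beta m}$ for all $m\le M$ and complex $z$ with $|z|\le1$;
\item[{\rm III.}] $\sum_{j\le D}|[z^j]u_*|\le1$.
\end{enumerate}
Then $\sum_{j\le\sqrt D}z_0^{2j}\,\Phi_j=O(1)$ for every fixed $z_0\in(0,1)$.
\end{lemma}

\subsection{Growing background degree}

The next theorem concerns the regime of Open Problem~3 of \cite{VAC15}. It is proved in Appendix \ref{sec:ProofGrowing}.

\begin{theorem}\label{thm:Growing}
Assume $n\to\infty$, $n^2=O(N)$, $a=O(1)$ and $b\to\infty$ with $b\le N/2$. Let $\rho=\log b\cdot\log n/\log N$.
\begin{itemize}
\item[$(a).$] If $\rho\to\infty$, and in particular if $n\ge N^{\Omega(1)}$, then no polynomial of degree at most $n^{1/5}$ strongly separates $\PP$ and $\QQ$.
\item[$(b).$] If $\rho\to0$ and $a>1$ is fixed, there is a powerful test that runs in time $N^{O(1)}$.
\end{itemize}
\end{theorem}

\section{Discussion and related work}\label{sec:Related}

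The closest work is \cite{VAC15}. Besides Proposition \ref{propo:Scan}, it shows that no test is powerful when $a<\min(1,\sqrt{b/e})$. It also analyzes tests based on the largest component and on subtree counts, aimed at the range $b<e$. To our knowledge, no sharp computational threshold was known for bounded degrees and $n\ll\sqrt N$. Our results and methods relate to four further lines of work.

\begin{description}
\item[Log-density.] The threshold \eqref{eq:LogDensity} is due to Bhaskara et al.\ \cite{BCC10}. Dhawan, Mao and Wein \cite{DMW23} proved the matching low-degree bound for polynomially large background degree, by conditioning on the absence of small dense subgraphs in $F$. Theorem \ref{thm:Growing}.$(a)$ uses the same conditioning. Chen and Li \cite{CL26} constructed a deterministic planted graph of bounded degree that is detectable, but invisible at degree $\log^2N$, when $b$ is a sufficiently large constant. For block models with more than $\sqrt N$ communities, Chin, Mossel, Sohn and Wein \cite{CMSW25} proposed the analogue of \eqref{eq:LogDensity} as the recovery threshold, and attained it up to logarithms of the degree. Theorem \ref{thm:Main} determines the threshold of the present model with no such loss, and shows that it differs from \eqref{eq:LogDensity}.

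\item[Belief propagation.] Montanari \cite{Mon15} obtained the threshold $\lambda=1/e$ for local algorithms by comparing the second moment of the likelihood ratio with the iteration $x\mapsto e^{\lambda x}$. We use this computation in Appendix \ref{sec:ProofThreshold}, and Lemma \ref{lemma:Stability} is a version of it for fractional moments. Hajek, Wu and Xu \cite{HWX18} extended the threshold to sublinear communities. Sohn and Wein \cite{SW25} established it for low-degree estimation of communities larger than $\sqrt N$. These papers concern recovery, and their threshold is our limit $\kappa\to1/2$.

\item[Conditional low-degree bounds.] See \cite{Hop18,KWB22} for the low-degree method, and \cite{BHJK25,CL26} for its limitations. Conditioning, and comparison with a second moment restricted to small overlaps, appear in \cite{BEH22,CGH22}. Lemma \ref{lemma:Continuation} gives such a comparison with no assumption on the signs of the Fourier coefficients. Its proof truncates a Taylor series after a conformal change of variable, as in Barvinok's interpolation method \cite{Bar16}.

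\item[Fractional moments.] Truncated second moments are a standard tool for statistical lower bounds \cite{BI13,VAC15}. Bounding a fractional moment of a partition function by its value on a tree, as in Lemma \ref{lemma:Partition}, is a technique from directed polymers, see for instance \cite{CV06}.
\end{description}

We leave open the critical case $a=\ac$, the best exponent $\delta$, and the question of whether a test can reach $\ac$ in nearly linear time.

\appendix

\section{Proof of Proposition \ref{propo:Threshold}}\label{sec:ProofThreshold}

Let $m_r=\E_0W_r^{1+s}$ and $f(x)=(1+x)^{1+s}-1-(1+s)x$. By \eqref{eq:Recursion} and $\E_0W_r=1$,
\begin{align}
m_{r+1}=\exp\big\{b\,\E_0f(\theta W_r)\big\}\, .\label{eq:MomentRecursion}
\end{align}
For $s=1$ this says that $x_r=\E_0W_r^2$ satisfies $x_{r+1}=e^{\lambda x_r}$. Thus $x_r\le e$ for all $r$ if $\lambda\le1/e$, and $x_r\to\infty$ otherwise. Note also that $a\theta^s=(a/b^{\kappa})^{1+s}$.

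$(i).$ Since $m_1>1$ and $m_1$ is continuous in $a$, we have $\Theta(a)>1$ for some $a<b^{\kappa}$. Next, comparing derivatives gives $f(x)\le x^{1+s}$, so $m_{r+1}\le\exp(a\theta^sm_r)$. For $a=e^{\kappa-1}b^{\kappa}$ we have $a\theta^s=1/e$, hence $m_r\le e$ and $\Theta(a)\le1$. Finally, let $b\ge e$ and $a=(b/e)^{\kappa}$. Then $\lambda\le1/e$, and $m_r=\E_1W_r^s\le x_r^s\le e^s$ by Jensen's inequality. Again $\Theta(a)\le1$.

$(ii).$ The lower bound follows from $(i)$. If $a>\sqrt{b/e}$, then $\lambda x_r>1$ for some $r$. As $s\uparrow1$ we have $a\theta^sm_r\to\lambda x_r$, so $\Theta(a)>1$ for $\kappa$ close to $1/2$.

$(iii).$ Uniformly over $a\le b^{\kappa}$, we have $\theta,\lambda\to0$ and $\sup_rx_r\to1$. Use $f(x)\le s(1+s)x^2/2$ in \eqref{eq:MomentRecursion} for an upper bound, and $m_1=e^{bf(\theta)}$ for a lower bound. This gives
\begin{align*}
\frac{\log\Theta(a)}{1+s}=\log\frac{a}{b^{\kappa}}+(1+o(1))\,\frac{sa^2}{2b}\, .
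\end{align*}
Hence $\log(\ac/b^{\kappa})=-(1+o(1))\,s\,b^{2\kappa-1}/2$, which is the claim. \qed

\section{Proof of Theorem \ref{thm:Main}.$(a)$}\label{sec:ProofLower}

Throughout this appendix we fix $a$ with $\Theta(a)<1$, and $t_0\in(0,1)$. We prove the claim for $\PP_{t_0a}$. This suffices, since every parameter below $\ac$ is of the form $t_0a$.

For a set of pairs $H$, let $\chi_H=\prod_{e\in H}(G_e-p)/\sqrt{p(1-p)}$. These functions form an orthonormal basis of $L^2(\QQ)$. We write $\<f,g\>=\E_{\QQ}[fg]$, with no complex conjugation, and $\|\cdot\|$ for the $L^2(\QQ)$ norm. The projections of $f$ on degree $j$ and on degrees at most $D$ are $f^{=j}$ and $f^{\le D}$. For complex $t$, define $T_t\chi_H=t^{|H|}\chi_H$. This is a contraction for $|t|\le1$. For $t\in[0,1]$ it is the resampling operator of Section \ref{sec:Model}.

We use the following standard criterion.

\begin{lemma}\label{lemma:Criterion}
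If $0\le L\le{\rm d}\PP/{\rm d}\QQ$, $\E_{\QQ}L\ge1/2$ and $\|L^{\le D}\|=O(1)$, then no polynomial of degree at most $D$ strongly separates $\PP$ and $\QQ$.
\end{lemma}
\begin{proof}
Suppose $f$ does, and normalize it so that $\E_{\QQ}f=0$ and $\E_{\PP}f=1$. Then $\<L,f\>\ge\E_{\QQ}L-\E_{\PP}|f-1|\ge1/2-o(1)$. But $\<L,f\>\le\|L^{\le D}\|\,\|f\|=o(1)$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:Continuation}}

We may assume $\beta\to\infty$. Fix $z_1\in(z_0,1)$. The map $z\mapsto\log\frac{1+z}{1-z}$ sends the unit disc onto the strip $|{\rm Im}\,w|<\pi/2$, and $(-1,1)$ onto the real axis. By I, II and the three lines theorem,
\begin{align*}
|u_m(z)|\le C\exp\big\{-cm+(c+\beta)\,m\,\omega(z)\big\}\, ,\qquad \omega(z)=\frac2\pi\Big|\arg\frac{1+z}{1-z}\Big|\, .
\end{align*}
For $|z|\le z_1$ we have $\omega(z)\le C_1|{\rm Im}\,z|$, with $C_1$ depending only on $z_1$. Let $\eta=c/(2\pi C_1(c+\beta))$, so that $\eta\to0$ and $1/\eta=o(\log N)$. Then $|u_m|\le Ce^{-cm/2}$, and hence $u=\sum_{m\le M}u_m$ is $O(1)$, on the region
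\begin{align*}
{\mathcal R}=\big\{z:\ |z|\le z_1,\ |{\rm Im}\,z|\le\pi\eta\big\}\, .
\end{align*}

Let $\psi(w)=-\eta\log(1-w)$, $w_0=1-e^{-z_0/\eta}$ and $w_1=(1+w_0)/2$. Then $\psi(0)=0$ and $\psi(w_0)=z_0$. Points of $\Omega=\psi(\{|w|\le w_1\})$ satisfy $|{\rm Im}\,z|\le\pi\eta/2$ and $-\eta\log2\le{\rm Re}\,z\le z_0+\eta\log2$. So, for large $N$, all $z,z'\in\Omega$ satisfy $|z|\le z_1$ and $zz'\in{\mathcal R}$.

Define a linear functional on polynomials by
\begin{align*}
\Lambda f=\sum_{i\le D}w_0^i\,[w^i]f(\psi(w))\, .
\end{align*}
Cauchy's estimate gives $|\Lambda f-f(z_0)|\le\zeta\sup_{\Omega}|f|$, where $\zeta=\sum_{i>D}(w_0/w_1)^i$. Since $1-w_0/w_1=N^{-o(1)}$ and $D\ge N^{\delta}$, we have $\zeta\le\exp(-DN^{-o(1)})$. In particular $|\Lambda f|\le2\sup_{\Omega}|f|$.

The numbers $\phi_j=\Lambda(z^j)$ are real, vanish for $j>D$, and satisfy $|\phi_j-z_0^j|\le\zeta$. So $|\phi_j|\le2$ for all $j$, and $\phi_j\ge z_0^j/2$ for $j\le\sqrt D$. Applying $\Lambda$ to $u(zz')$ once in each variable gives $\sum_j\phi_j^2\,[z^j]u$. Using $\Phi_j\ge0$ and III, we conclude that
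\begin{align*}
\frac14\sum_{j\le\sqrt D}z_0^{2j}\Phi_j\le\sum_j\phi_j^2\,\Phi_j\le\big|\Lambda_z\Lambda_{z'}u(zz')\big|+4\le4\sup_{{\mathcal R}}|u|+4\, ,
\end{align*}
which is $O(1)$. \qed

\subsection{Sums over subtrees}

Let $\xi\ge0$ be a random variable. Put independent copies $\xi_v$ on the vertices of a $\PGW(a)$ tree, and define
\begin{align*}
X(\xi)=\sum_{T}\prod_{v\in T}\xi_v\, ,
\end{align*}
where $T$ ranges over the finite subtrees containing the root. Then $X=\xi\prod_i(1+X_i)$, where the $X_i$ are the same sums for the children of the root. We call $\xi$ \emph{subcritical} if $a\,\E[X(\xi)^s]<1$. We will often use that $x\mapsto x^{\sigma}$ is subadditive for $\sigma\le1$.

\begin{lemma}\label{lemma:Stability}
If $\xi$ is subcritical, there is $\zeta>0$ such that every $\xi'\ge0$ with $\E(\xi'-\xi)_+^s\le\zeta$ is subcritical.
\end{lemma}
\begin{proof}
Put independent copies of the pair $(\xi,\xi')$ on the tree. Let $X=X(\xi)$, and let $X'_k$ be the part of $X(\xi')$ that comes from subtrees of depth less than $k$, so $X_0'=0$. Let $\Delta_k=\E(X_k'-X)_+^s$. With $d_i=(X'_{k,i}-X_i)_+$, we have
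\begin{align*}
X'_{k+1}-X\le(\xi'-\xi)_+\prod_i(1+X_i)+\xi'\sum_{I\neq\emptyset}\ \prod_{i\in I}d_i\prod_{i\notin I}(1+X_i)\, .
\end{align*}
Let $\Pi=\E\prod_i(1+X_i)^s$. Then $\Pi\le\exp(a\E X^s)<e$ and $\Pi\,\E\xi^s=\E X^s$. Take $s$-th powers term by term. As the number of children is Poisson$(a)$, the sets $I$ of size $j$ contribute $\Pi\,(a\Delta_k)^j/j!$ to the expectation of the last sum. Since $\E\xi'^s\le\E\xi^s+\zeta$, we get
\begin{align*}
\Delta_{k+1}\le\E[X^s]\,\big(e^{a\Delta_k}-1\big)+\zeta\,e^{1+a\Delta_k}\, .
\end{align*}
Because $a\E X^s<1$, there is $d>0$ with $\E[X^s](e^{ad}-1)<d$ and $a(\E X^s+d)<1$. For $\zeta$ small, induction gives $\Delta_k\le d$ for all $k$. By monotone convergence, $\E X(\xi')^s\le\E X^s+d$.
\end{proof}

The next lemma is the only place where we use $\Theta(a)<1$.

\begin{lemma}\label{lemma:Cover}
There are $c>0$, finitely many intervals $I_i\subseteq[0,1]$ of positive length covering $[0,1]$, and integers $r_i\ge1$, with the following property. Let
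\begin{align*}
\vartheta_i=\theta\sup I_i\, ,\qquad \omega_i(\tau)=\sup_{t\in I_i}W^{(t)}_{r_i}(\tau)\, .
\end{align*}
Then, for $\tau\sim\mu_0$, the variable $e^{2c}\vartheta_i\,\omega_i(\tau)$ is subcritical and has finite mean.
\end{lemma}
\begin{proof}
Fix $t\in[0,1]$. By \eqref{eq:DataProcessing}, the martingale $W_r^{(t)}$ is bounded in $L^{1+s}(\mu_0)$. So it converges, almost surely and in $L^1$, to a limit $W^{(t)}_{\infty}$. We first show that $\xi=t\theta W_{\infty}^{(t)}$ is subcritical.

Build $\cT\sim\mu_1$ from a red tree and the $\mu_0$ trees $\tau_v$ attached to its vertices. Expanding \eqref{eq:Recursion} along the red edges gives
\begin{align*}
t\theta\,W_k^{(t)}(\cT)=\sum_{T}\prod_{v\in T}t\theta\,W^{(t)}_{k-|v|}(\tau_v)\, ,
\end{align*}
where $T$ ranges over the red subtrees of depth at most $k$ containing the root, and $|v|$ is the depth of $v$. Hence $X(\xi)\le\liminf_kt\theta W_k^{(t)}(\cT)$. By Fatou's lemma, H\"older's inequality and \eqref{eq:DataProcessing},
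\begin{align*}
a\,\E X(\xi)^s\le a\theta^s\sup_k\E_0\big[W_k\,(W_k^{(t)})^s\big]\le\Theta(a)<1\, .
\end{align*}

For every $t'\in[0,1]$ we have $W_r^{(t')}\le(1+\theta)^{\mathsf n_r}$, where $\mathsf n_r$ is the number of vertices of depth at most $r$. By induction on $r$, all exponential moments of $\mathsf n_r$ are finite. Take $r$ large, and then take a relatively open interval $I\ni t$ and $c>0$ both small. By dominated convergence, $e^{2c}\theta\,(\sup I)\sup_{t'\in I}W_r^{(t')}$ is then as close to $\xi$ in $L^1$ as we wish. It is therefore subcritical, by Lemma \ref{lemma:Stability}. Extract a finite cover of $[0,1]$, and keep the smallest $c$.
\end{proof}

\subsection{A partition function on the planted graph}

For $\vartheta>0$ and weights $\omega=(\omega_v)_{v\in S}$, define
\begin{align}
Z_m(\vartheta,\omega)=\sum_{U\subseteq S,\ |U|=m}\eps^m\Big(1+\frac{\vartheta}{\eps}\Big)^{e(F[U])}\prod_{v\in U}\omega_v\, .\label{eq:Zdef}
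\end{align}

\begin{lemma}\label{lemma:Partition}
Let $c>0$, and let the $\omega_v\ge0$ be i.i.d.\ and independent of $F$, with a fixed law of finite mean. Assume that $\xi_v=e^{2c}\vartheta\omega_v$ is subcritical. Then, for $\delta>0$ small enough and $M=\lfloor N^{\delta}\rfloor$, the sum $\sum_{m\le M}e^{cm}Z_m(\vartheta,\omega)$ is bounded in probability.
\end{lemma}
\begin{proof}
We may replace the edge probability of $F$ by $1-e^{-a/n}\le a/n$. This moves the mean of the binomial number of edges by $O(1)$, while its variance diverges. So it changes the law of $F$ by $o(1)$ in total variation.

Expand \eqref{eq:Zdef} as a sum over subgraphs of $F$, isolated vertices allowed, and split each subgraph into components. This gives $\sum_{m\le M}e^{cm}Z_m\le\exp\{\sum_Jw(J)\}$, where $J$ ranges over the connected subgraphs of $F$ with at most $M$ vertices, and
\begin{align*}
w(J)=e^{-c\,v(J)}\Big(\frac{\vartheta}{\eps}\Big)^{e(J)-v(J)}\prod_{v\in J}\xi_v\, .
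\end{align*}
We show that $\sum_Jw(J)$ is bounded in probability. Write $X=X(\xi)$.

\medskip\noindent{\bf Comparison with the tree.} For $R\subseteq S$, let $X_R=\sum_{\cF}\prod_{v\in\cF}\xi_v$. The sum is over the forests $\cF\subseteq F$ that contain $R$ and have exactly one vertex of $R$, the root, in each component. We claim that
\begin{align}
\E X_R^{\sigma}\le(\E X^{\sigma})^{|R|}\qquad\mbox{for }0<\sigma\le1\, .\label{eq:Decoupling}
\end{align}
Indeed, $X_R$ is a multilinear polynomial with nonnegative coefficients in the edge indicators and the $\xi_v$. In the monomial of $\cF$, replace each variable by an independent copy, indexed by the path of $\cF$ that leads from the root to that edge or vertex. Do this for one original variable $Y$ at a time. Given all other variables, a step changes $A+\sum_jB_jY$ into $A+\sum_jB_jY_j$, with $A,B_j\ge0$. By concavity, this does not decrease the $\sigma$-th moment.

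At the end, each root has its own independent tree of paths with i.i.d.\ weights. A vertex of this tree has at most $n$ possible children, each present with probability $1-e^{-a/n}$. So the tree is stochastically contained in $\PGW(a)$. Distinct forests give distinct tuples of subtrees. The new polynomial is therefore dominated by a product of $|R|$ independent copies of $X$, which proves \eqref{eq:Decoupling}.

\medskip\noindent{\bf Trees.} By Cayley's formula, the trees with $k$ vertices have expected total weight at most $n\eps\,C^k$. For a small constant $\gamma>0$, those with $k\le\gamma\log N$ thus contribute $o(1)$. The larger trees contribute at most $\vartheta^{-1}\eps N^{-c\gamma}\sum_{v\in S}X_{\{v\}}$. By \eqref{eq:Decoupling}, the $s$-th moment of this quantity is $O(n\eps^sN^{-c\gamma s})=o(1)$.

\medskip\noindent{\bf Graphs with cycles.} Such a graph $J$ consists of its $2$-core $K$ and a forest rooted at the vertices of $K$. Say $K$ has $k$ vertices and $k+x$ edges, with $x\ge0$. The graphs with core $K$ have total weight at most $\ind(K\subseteq F)\,(\vartheta/\eps)^xX_{V(K)}$. The first and last factors are independent, because the forests use no pair inside $V(K)$.

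There are at most $n^kk^{3(x+1)}$ possible cores. To see this, start from one vertex. Repeatedly leave a visited vertex by an unused edge, and walk along unused edges until a visited vertex is reached. This is possible since all degrees are at least two. Each walk adds one more edge than it adds vertices, so $x+1$ walks exhaust $K$. The core is determined by the list of its vertices in order of discovery, together with the two endpoints and the length of each walk.

Choose $\sigma<s$ with $a\E X^{\sigma}<1$, as we may by continuity. By \eqref{eq:Decoupling}, the total weight of graphs with cycles has $\sigma$-th moment at most
\begin{align*}
\sum_{x\ge0}\sum_{k\le M}n^kk^{3(x+1)}\Big(\frac an\Big)^{k+x}\Big(\frac{\vartheta}{\eps}\Big)^{\sigma x}(\E X^{\sigma})^k
\le\sum_{x\ge0}\Big(\frac{a\vartheta^{\sigma}M^3}{n\eps^{\sigma}}\Big)^x\ \sum_{k\ge1}k^3\,(a\E X^{\sigma})^k\, .
\end{align*}
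Since $n\eps^{\sigma}=N^{(1-\kappa)(s-\sigma)+o(1)}$, this is $O(1)$ when $3\delta<(1-\kappa)(s-\sigma)$.
\end{proof}

\subsection{The conditioning event}

Take $c,I_i,r_i,\vartheta_i,\omega_i$ from Lemma \ref{lemma:Cover}, and let $r=\max_ir_i$. Take $M=\lfloor N^{\delta}\rfloor\le n^{1/3}$, with $\delta$ small enough for Lemma \ref{lemma:Partition} to apply to every $i$.

Consider the number of edges of an $r$-ball, either in $F$ or in $\PGW(b)$. By comparison with a branching process, each of its exponential moments is bounded uniformly in $N$. So it exceeds $\gamma\log N$ with probability $O(N^{-2})$, for each fixed $\gamma>0$. We can therefore choose $K=o(\log N)$ such that it exceeds $K$ with probability $o(1/N)$.

Let $\cE$ be the intersection of the following events, for a constant $C_0$.
\begin{itemize}
\item[$\cE_*$:] Every $r$-ball of $F$ has at most $K$ edges.
\item[$\cE_i$:] The $r_i$-balls $\tau_v$, $v\in S$, of the graph $G\setminus F$ are vertex-disjoint trees with at most $K$ edges each. Moreover $Z_m\big(\vartheta_i,(\omega_i(\tau_v))_{v\in S}\big)\le C_0e^{-cm}$ for all $m\le M$.
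\end{itemize}
Explore the $r$-balls of $G_0$ around $S$ one after another. As long as each has at most $K$ edges, $O(nK)$ vertices have been seen. Each explored vertex can then be coupled to have a Poisson$(b)$ number of new edges, all leading to unseen vertices, except with probability $O(nK/N)$. Since $n^2K^2=o(N)$, with probability $1-o(1)$ the balls are disjoint and coincide with i.i.d.\ truncated $\mu_0$ trees, independent of $F$. In that case $G\setminus F=G_0$. By Lemma \ref{lemma:Partition}, we can choose $C_0$ so that $\PP_a(\cE)\ge1/2$ for large $N$.

Write the indicator of $\cE$ as $g_{S,F}(G\setminus F)$, a function of the coordinates outside $F$. Set
\begin{align*}
L_{S,F}(G)=g_{S,F}(G\setminus F)\prod_{e\in F}\frac{G_e}{p}\, ,\qquad L=\E_{S,F}\,L_{S,F}\, .
\end{align*}
Then $0\le L\le{\rm d}\PP_a/{\rm d}\QQ$ and $\E_{\QQ}L\ge1/2$. With $(S',F')$ an independent copy of $(S,F)$, define
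\begin{align}
\Psi_m(t)=\E\Big[\ind(|S\cap S'|=m)\,\<L_{S,F},T_tL_{S',F'}\>\Big]\, ,\qquad\mbox{so that}\qquad\sum_{m=0}^n\Psi_m(t)=\sum_jt^j\,\|L^{=j}\|^2\, .\label{eq:Psi}
\end{align}

\subsection{Real noise rates}

\begin{lemma}\label{lemma:Real}
For large $N$, all $m\le M$ and all $t\in[0,1]$, we have $0\le\Psi_m(t)\le2C_0e^{-cm}$.
\end{lemma}
\begin{proof}
Pick $i$ with $t\in I_i$. The operator $T_t$ preserves positivity. So $\Psi_m(t)\ge0$, and for an upper bound we may drop $g_{S',F'}$ and replace $\cE$ by $\cE_i$. Averaging over $F'$ gives
\begin{align*}
\Psi_m(t)\le\E_{\PP_a}\Big[\ind(\cE_i)\ \E_{S'}\Big\{\ind(|S\cap S'|=m)\prod_{e\subseteq S'}\Big(1-tq+tq\frac{G_e}{p}\Big)\Big\}\Big]\, .
\end{align*}
Condition on $S$, $F$ and the balls $\tau_v$, and suppose that $\cE_i$ holds. Let $V$ be the set of vertices of the balls, and $A\supseteq S$ the set of interior vertices. Put $U=S'\cap S$ and $Y=S'\cap V$. The pairs inside $S'$ are of three kinds.
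\begin{itemize}
\item Pairs that do not meet $A$ are still independent Bernoulli$(p)$. Their factors average to one.
\item Edges that meet $A$ belong to $F[U]$ or to a tree $\tau_v$. Each has a factor at most $1+t\theta/\eps$.
\item Non-edges that meet $A$ have factor $1-tq$. They include all pairs between $Y\cap A$ and $S'\setminus V$. So their product is at most $\exp(-ta|Y\cap A|+a|Y|^2/n)$.
\end{itemize}
Let $y\le n$ be the number of vertices of $Y$ in the trees whose root is not in $U$. Then $|Y|\le(K+1)M+y$, so $|Y|^2/n\le o(1)+2y$. A given set $Y$ has probability at most $\eps^{|Y|}$.

With these bounds, for fixed $U$, the sum over $Y$ factorizes over the trees. In each tree, expand the powers of $1+t\theta/\eps$ as a sum over subforests $\cF$ with vertex set $Y\cap V(\tau_v)$. A subforest with $j$ components gets the weight $\eps^{v(\cF)}(t\theta/\eps)^{e(\cF)}=\eps^j(t\theta)^{e(\cF)}$, times an exponential factor. There are at most $4^{K+1}$ subforests.

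If $v\notin U$, the empty forest contributes $1$, so the factor of $\tau_v$ is at most $1+\eps C^K$. If $v\in U$, the connected subforests contribute
\begin{align*}
\eps\sum_{T\ni v}(t\theta)^{e(T)}e^{-ta|V(T)\cap A|}=\eps\,W^{(t)}_{r_i}(\tau_v)\, ,
\end{align*}
by \eqref{eq:Recursion}, and the others at most $\eps^2C^K$. Since $W^{(t)}_{r_i}\ge e^{-a}$, the factor of $\tau_v$ is at most $\eps\,\omega_i(\tau_v)(1+\eps C^K)$.

Finally $(1+\eps C^K)^n=1+o(1)$, because $C^K=N^{o(1)}$. Summing over $U$, the conditional expectation is at most $(1+o(1))\,Z_m(\vartheta_i,(\omega_i(\tau_v)))$. On $\cE_i$ this is at most $2C_0e^{-cm}$.
\end{proof}

\subsection{Complex noise rates}

\begin{lemma}\label{lemma:Complex}
For large $N$, all $m\le M$ and all complex $t$ with $|t|\le1$, we have $|\Psi_m(t)|\le2C_0\,(9^Ke^a)^m$.
\end{lemma}
\begin{proof}
Fix $(S,F)$ and $(S',F')$ with $|S\cap S'|=m$. We may assume that neither $g_{S,F}$ nor $g_{S',F'}$ vanishes identically, so both $F$ and $F'$ satisfy $\cE_*$. Let $G^{\circ}$ be the restriction of $G$ to the pairs outside $F\cup F'$.

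The operator $T_t$ is a tensor product of symmetric operators, one for each pair. A pair of $F\cap F'$ contributes the factor $1+t(1/p-1)$, of modulus at most $1/p$. For a pair of $F'\setminus F$, the corresponding argument of $g_{S,F}$ is integrated against $t\delta_1+(1-t){\rm Bernoulli}(p)$. This complex measure has total mass $1$ and total variation at most $3$. Let $\bar g(G^{\circ})$ be the result of all these integrations, and define $\bar g'$ symmetrically. Since $T_t$ is a contraction on the remaining coordinates,
\begin{align}
\big|\<L_{S,F},T_tL_{S',F'}\>\big|\le p^{-|F\cap F'|}\,\|\bar g\|\,\|\bar g'\|\, .\label{eq:CS}
\end{align}

The function $g_{S,F}$ depends only on the $r$-balls around $S$. Given $G^{\circ}$, an edge of $F'$ can thus affect it only if one of its endpoints is at distance less than $r$ from $S$ in $G^{\circ}\cup F'$. Take a shortest path from $S$ to that endpoint, and let $u\in S'$ be the vertex at which its final run of $F'$ edges begins (this run may be empty). The edge lies in the $r$-ball of $u$ in $F'$. Moreover, either $u\in S\cap S'$ or $u\in\cC$, where $\cC$ is the set of vertices of $S\cup S'$ joined to another vertex of $S\cup S'$ by a path of $G^{\circ}$ of length at most $r$. So at most $K(m+|\cC|)$ edges matter, and the others integrate to one. Hence
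\begin{align*}
|\bar g|\le3^{K(m+|\cC|)}\, .
\end{align*}

Choose one such path for each vertex of $\cC$, and take a spanning forest of their union. A component with $j$ vertices in $S\cup S'$ has $j\ge2$, and has $k\le(r+1)j$ vertices in all. Summing over all families of disjoint trees of this kind,
\begin{align*}
\log\E\,9^{K|\cC|}\le\sum_{j\ge2}9^{Kj}\sum_{k=j}^{(r+1)j}\frac{(2n)^jN^{k-j}}{j!\,(k-j)!}\,k^{k-2}p^{k-1}\le N\sum_{j\ge2}(C\,9^K\eps)^j=o(1)\, .
\end{align*}
The same bounds hold for $\bar g'$. So the right-hand side of \eqref{eq:CS} is at most $2\cdot9^{Km}p^{-|F\cap F'|}$.

It remains to average over $(S',F')$:
\begin{align*}
\E_{S',F'}\big[\ind(|S\cap S'|=m)\,p^{-|F\cap F'|}\big]\le\sum_{U\subseteq S,\,|U|=m}\eps^m(1+q/p)^{e(F[U])}=Z_m(\theta,{\bf 1})\, .
\end{align*}
Take $i$ with $1\in I_i$. Then $\vartheta_i=\theta$ and $\omega_i\ge e^{-a}$. Since $g_{S,F}$ is not identically zero, $\cE_i$ holds for some choice of the balls, and therefore $Z_m(\theta,{\bf 1})\le C_0e^{am}$.
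\end{proof}

\subsection{Conclusion of the proof}

We apply Lemma \ref{lemma:Continuation} with
\begin{align*}
u_m(z)=\Psi_m(z^2)\, ,\qquad u_*(z)=\sum_{m>M}\Psi_m(z^2)\, ,\qquad D=\lfloor(1-2\kappa)M/4\rfloor\, .
\end{align*}
By \eqref{eq:Psi}, $\Phi_{2j}=\|L^{=j}\|^2$ and the odd coefficients vanish. Conditions I and II are Lemmas \ref{lemma:Real} and \ref{lemma:Complex}, with $\beta=a+K\log9$.

For III, note that $|\<L_{S,F},\chi_H\>|\le\|\chi_H\|_{\infty}\le p^{-|H|/2}$. So the coefficient of $t^j$ in $\<L_{S,F},T_tL_{S',F'}\>$ has modulus at most $(N^2/p)^j\le N^{4j}$. The event $|S\cap S'|>M$ has probability at most $(n^2/N)^M$. Hence
\begin{align*}
\sum_{j\le D}|[z^j]u_*|\le2N^{2D}\,N^{-(1-2\kappa-o(1))M}\le1\, .
\end{align*}

With $z_0=\sqrt{t_0}$, the lemma gives
\begin{align*}
\big\|(T_{t_0}L)^{\le\sqrt D/2}\big\|^2=\sum_{j\le\sqrt D/2}t_0^{2j}\,\|L^{=j}\|^2=O(1)\, .
\end{align*}
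Also $0\le T_{t_0}L\le{\rm d}\PP_{t_0a}/{\rm d}\QQ$ and $\E_{\QQ}T_{t_0}L\ge1/2$. Since $\sqrt D/2=N^{\Omega(1)}$, Lemma \ref{lemma:Criterion} completes the proof. \qed

\section{Proof of Theorem \ref{thm:Main}.$(b)$}\label{sec:ProofUpper}

\subsection{The statistic}

Since $\Theta(a)>1$, there are $r\ge1$ and a finite set $\cA$ of trees of depth at most $r$ such that
\begin{align*}
\Theta_{\cA}\equiv a\theta^s\sum_{\tau\in\cA}\mu_0(\tau)\,W_r(\tau)^{1+s}>1\, .
\end{align*}
Here and below, $\mu_i(\tau)>0$ is the probability that the first $r$ generations equal $\tau$. For an integer $B$, partition $\cA^B$ into classes of words that are permutations of one another. For a class $\cW$, set
\begin{align*}
h_0=\log b+\frac1B\log\mu_0^{\otimes B}(\cW)\, ,\qquad h_1=\log a+\frac1B\log\mu_1^{\otimes B}(\cW)\, .
\end{align*}
The likelihood ratio is constant on each class, so $\Theta_{\cA}^B=\sum_{\cW}e^{B((1+s)h_1-sh_0)}$. There are at most $(B+1)^{|\cA|}$ classes. Hence, for large $B$, some class satisfies $h_1>\kappa h_0$. Fix such $B$ and $\cW$.

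We now choose a pattern graph $H$, whose size parameter $\ell=\gamma\log N+O(1)$ is a multiple of $3B$.
\begin{itemize}
\item If $h_1>0$, $H$ is a \emph{theta graph}: two branch vertices joined by three disjoint paths, each with $\ell/3$ internal vertices. We take $\gamma$ slightly larger than $\kappa/h_1$, so that $\gamma h_1>\kappa$ and $\gamma h_0<1$.
\item If $h_1\le0$, then $h_0<h_1/\kappa\le h_1$, and $H$ is a path with $\ell$ vertices. We take $\gamma$ slightly larger than $1/|h_0|$, so that $\gamma h_1>-\kappa$ and $\gamma h_0<-1$.
\end{itemize}
In both cases,
\begin{align}
\Gamma_0\equiv N^{v(H)-e(H)}e^{h_0\ell}=N^{-\Omega(1)}\, ,\qquad\Gamma_1\equiv n^{v(H)-e(H)}e^{h_1\ell}=N^{\Omega(1)}\, .\label{eq:Gammas}
\end{align}

Divide the $\ell$ non-branch vertices into blocks of $B$ consecutive vertices. Call an injection $\varphi:V(H)\to V(G)$ \emph{good} if the following hold:
\begin{itemize}
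\item $\varphi(H)\subseteq G$.
\item After the edges of $\varphi(H)$ are deleted, the $r$-balls around the vertices of $\varphi(H)$ are vertex-disjoint trees belonging to $\cA$.
\item Along each block, these trees form a word of $\cW$.
\end{itemize}
Our statistic is the number $\cN$ of good injections.

\subsection{First moment}

Under $\PP$ we condition on $S$, which does not change the law of $\cN$ and makes the edges independent. Vertices of $S$ have type $1$ and the others type $0$. Under $\QQ$ all vertices have type $0$.

Condition on $\varphi(H)\subseteq G$, and explore the balls one at a time. Suppose that, when we reach a vertex $u$ of type $i$, all revealed pairs meet a set $R\not\ni u$ of $O(\log N)$ vertices, and the only revealed edges at $u$ belong to $\varphi(H)$. A bounded number of exploration steps from $u$ can be coupled with a $\mu_i$ tree, so that they agree and avoid $R$ with probability $1-O(\eps+\log N/n)$. Hence, for $\tau\in\cA$, the ball of $u$ equals $\tau$ with conditional probability
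\begin{align}
\mu_i(\tau)\,\big(1+O(N^{-\Omega(1)})\big)\, ,\label{eq:Explore}
\end{align}
whether or not we also require it to avoid $R$.

There are $O(\log N)$ balls. So, up to a factor $1+o(1)$, the probability that $\varphi$ is good can be computed as if the balls were independent trees with the laws of their types. Under $\PP$ we keep only the injections into $S$, and obtain
\begin{align}
\E_{\QQ}\cN=O(\Gamma_0)\, ,\qquad\E_{\PP}\cN=\Omega(\Gamma_1)\, .\label{eq:FirstMoment}
\end{align}

\subsection{Second moment}

The following argument applies under both $\PP$ and $\QQ$. Condition on $\varphi$ being good, and on the union $\hH$ of $\varphi(H)$ and its balls. For a second injection $\varphi'$, let $J$ be the subgraph of $H$ formed by the vertices and edges that $\varphi'$ maps into $\hH$. The estimate \eqref{eq:Explore} applies to the balls of $\varphi'$ at the vertices outside $J$. In particular, the expected number of good $\varphi'$ with $J$ empty is at most $(1+o(1))\E\cN$.

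Now let $J$ have $j\ge1$ components. Each component is a union of $O(1)$ paths. The graph $\hH$ has $O(\ell)$ vertices, and $O(1)$ paths between any two of them. So there are $\ell^{O(j)}$ choices for $J$, and $\ell^{O(j)}$ choices for the restriction of $\varphi'$ to $J$.

Among the vertices outside $J$, let $O$ be the set of those mapped to type $0$. Let $k_0=|O|$, and let $k_1$ be the number of those mapped to type $1$. Let $e_0$ be the number of edges of $H$ that meet $O$, and put $e_1=e(H)-e(J)-e_0$ and $y=e_0-k_0$. Since $H$ is connected and $O\neq V(H)$, we have $y\ge0$. If $\partial O$ is the set of edges leaving $O$, then
\begin{align*}
2y=|\partial O|+\sum_{v\in O}(\deg_Hv-2)\, .
\end{align*}
Thus $|\partial O|\le2y+2$, and in the theta graph $y\ge1$ unless $O$ is empty. The set $O$ is determined by $\partial O$, so there are $\ell^{O(y+1)}$ choices for it, given $y$.

All but $O(j+y)$ vertices outside $J$ lie in blocks that avoid $J$ and have a single type. We apply \eqref{eq:Explore} to these blocks and ignore the other constraints. Given $J$, its embedding and $O$, the expected number of good $\varphi'$ is at most
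\begin{align*}
C^{j+y}\,N^{k_0}n^{k_1}\Big(\frac bN\Big)^{e_0}\Big(\frac an\Big)^{e_1}\Big(\frac{e^{h_0}}{b}\Big)^{k_0}\Big(\frac{e^{h_1}}{a}\Big)^{k_1}
\le C^{j+y}\,\Gamma_1\,n^{e(J)-v(J)}e^{-h_1v(J)}\cdot\eps^y\,e^{(h_0-h_1)k_0}\, .
\end{align*}
Here we used $k_1-e_1=v(H)-e(H)+e(J)-v(J)+y$, which is $O(j+y)$ in absolute value.

If $h_0\le h_1$ or $k_0=0$, then $\eps^ye^{(h_0-h_1)k_0}\le\eps^y$. Otherwise $H$ is the theta graph, $y\ge1$, and $e^{(h_0-h_1)k_0}\le C\,\Gamma_0/(\eps\Gamma_1)\le C/\eps$. In all cases $\eps^ye^{(h_0-h_1)k_0}\le C\eps^{(y-1)_+}$, so the sum over $O$ costs a factor $\ell^{O(1)}$. The injections with $J$ nonempty therefore contribute at most $\Gamma_1\Sigma$, where
\begin{align}
\Sigma=\sum_{\emptyset\neq J\subseteq H}\ell^{O(j)}\,n^{e(J)-v(J)}\,e^{-h_1v(J)}\, .\label{eq:Sigma}
\end{align}
For the path, $v(J)-e(J)=j$ and $e^{-h_1v(J)}\le e^{-h_1\ell}=n/\Gamma_1$. So $\Sigma\le\ell^{O(1)}/\Gamma_1$. For the theta graph there are three cases: $J$ is a forest; or $J$ has exactly one cycle, and then $v(J)-e(J)=j-1$ and $v(J)\ge2\ell/3$; or $J=H$. They give
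\begin{align}
\Sigma\le\ell^{O(1)}\big(n^{-1}+e^{-2h_1\ell/3}+\Gamma_1^{-1}\big)\, .\label{eq:SigmaTheta}
\end{align}
For both patterns $\Sigma=o(1)$. We conclude that, under both hypotheses,
\begin{align*}
\E\cN^2\le(1+o(1))(\E\cN)^2+o(\Gamma_1)\,\E\cN\, .
\end{align*}
With \eqref{eq:Gammas} and \eqref{eq:FirstMoment}, this shows that $\cN$ strongly separates $\PP$ and $\QQ$, and that the test $\ind(\cN\ge1)$ is powerful.

\subsection{Running time and degree}

Under either hypothesis, the expected number of paths with $k$ edges in $G$ is at most $N(a+b)^k$. So, with probability $1-o(1)$, there are at most $N^C$ paths with at most $\ell$ edges. We list them by increasing length, and stop with an arbitrary answer if there are more. A copy of $H$ is a listed path or a triple of listed paths, and goodness can be checked in polynomial time. This gives the test.

For the polynomial, write $\cN$ as a sum over the $N^{O(\log N)}$ possible pairs $(\varphi,\hH)$ of the terms $\ind(\hH\subseteq G)\,\ind(Z=0)$. Here $Z$ is the number of edges of $G$ outside $\hH$ that meet an interior vertex of one of the balls. Replace $\ind(Z=0)$ by $\sum_{i<d}(-1)^i\binom Zi$. By Bonferroni's inequalities, the error is at most $\binom Zd\le e^{-d}(1+e)^Z$.

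Under $\QQ$, and under $\PP$ given $S$, $Z$ is a sum of independent Bernoulli variables with total mean $O(\log N)$. So each error has $L^2$ norm at most $e^{-d}N^{O(1)}$. For $d=\lceil C\log^2N\rceil$ with $C$ large, we obtain a polynomial of degree $O(\log^2N)$ within distance $o(1)$ of $\cN$, in both $L^2(\PP)$ and $L^2(\QQ)$. It strongly separates $\PP$ and $\QQ$. \qed

\section{Proof of Theorem \ref{thm:Growing}}\label{sec:ProofGrowing}

$(a).$ Let $A\ge1$ be a constant upper bound on $a$, and put $D=\lfloor n^{1/5}\rfloor$ and $c_1=1/(4\log(eA))$. The number of connected graphs with $k+x$ edges on $k$ given vertices is at most $k^{k-2}k^{2(x+1)}\le k!\,e^kk^{2x}$, for $x\ge-1$.

Let $\cE$ be the event that every connected subgraph of $F$ with $k\le D+1$ vertices and $k+x$ edges satisfies $x\le k/(c_1\log n)$. By a union bound,
\begin{align*}
\PP(\cE^c)\le\sum_{x\ge1}\ \sum_{k<c_1x\log n}(eA)^k\Big(\frac{A(D+1)^2}{n}\Big)^x\le2\sum_{x\ge1}n^{x/4}\,n^{-x/2}=o(1)\, .
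\end{align*}
Let $L$ be the density of $\PP(G\in\cdot\,,\cE)$ with respect to $\QQ$. Since $\cE$ depends only on $F$,
\begin{align*}
\<L,\chi_H\>^2=\PP(H\subseteq F,\ \cE)^2\Big(\frac{1-p}{p}\Big)^{e(H)}\le\eps^{2v(H)}\Big(\frac{\lambda N}{n^2}\Big)^{e(H)}\, .
\end{align*}
For $|H|\le D$, the left-hand side vanishes if a component of $H$ violates the condition in $\cE$. Splitting $H$ into components,
\begin{align*}
\log\|L^{\le D}\|^2\le\sum_{k=2}^{D+1}\ \sum_{-1\le x\le k/(c_1\log n)}(e\lambda)^k\Big(\frac{\lambda k^2N}{n^2}\Big)^x\, .
\end{align*}
We have $\lambda\to0$, so the terms with $x=-1$ sum to $O(\lambda n^2/N)=o(1)$. Since $\lambda k^2N/n^2\le N$, the other terms sum to at most $2\sum_{k\ge2}(e\lambda N^{1/(c_1\log n)})^k$. This is also $o(1)$, because $e\lambda N^{1/(c_1\log n)}\le eA^2b^{-1+1/(c_1\rho)}\to0$. Lemma \ref{lemma:Criterion} gives the claim.

\medskip

$(b).$ Let $H$ be the theta graph with $\ell=2\log n/\log a+O(1)$. The test rejects $\QQ$ if $G$ contains a copy of $H$. Under $\QQ$ this has probability at most $b^{\ell+3}/N=N^{-1+O(\rho)}=o(1)$.

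The number of embeddings of $H$ in $F$ has mean $(1+o(1))\,a^{\ell+3}/n=\Omega(n)$. Classify pairs of embeddings by their intersection $J$, as in Appendix \ref{sec:ProofUpper}. The ratio of the variance to the squared mean is then at most $o(1)+O(\Sigma)$, with $\Sigma$ given by \eqref{eq:Sigma} for $h_1=\log a$. It tends to zero by \eqref{eq:SigmaTheta}. So $F$ contains $H$ with probability $1-o(1)$.

Finally, the expected number of paths with at most $\ell$ edges is at most $(\ell+1)N(a+b)^{\ell}=N^{1+o(1)}$. The test can thus be run in polynomial time, by listing paths as before. \qed

\begin{thebibliography}{CMSW25}

\bibitem[ACV14]{ACV14} E.~Arias-Castro and N.~Verzelen, \emph{Community detection in dense random networks}, Ann. Statist. \textbf{42} (2014), 940--969.

\bibitem[Bar16]{Bar16} A.~Barvinok, \emph{Combinatorics and complexity of partition functions}, Springer, 2016.

\bibitem[BCC+10]{BCC10} A.~Bhaskara, M.~Charikar, E.~Chlamtac, U.~Feige, and A.~Vijayaraghavan, \emph{Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph}, STOC, 2010.

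\bibitem[BEH+22]{BEH22} A.~S. Bandeira, A.~El~Alaoui, S.~B. Hopkins, T.~Schramm, A.~S. Wein, and I.~Zadik, \emph{The Franz--Parisi criterion and computational trade-offs in high dimensional statistics}, NeurIPS, 2022.

\bibitem[BHJK25]{BHJK25} R.-D. Buhai, J.-T. Hsieh, A.~Jain, and P.~K. Kothari, \emph{The quasi-polynomial low-degree conjecture is false}, FOCS, 2025.

\bibitem[BI13]{BI13} C.~Butucea and Y.~I. Ingster, \emph{Detection of a sparse submatrix of a high-dimensional noisy matrix}, Bernoulli \textbf{19} (2013).

\bibitem[CGH+22]{CGH22} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, A.~S. Wein, and I.~Zadik, \emph{Statistical and computational phase transitions in group testing}, COLT, 2022.

\bibitem[CL26]{CL26} X.~Chen and S.~Li, \emph{Rigorous low-degree implications for planted subgraph detection: noise and treewidth}, arXiv:2608.06279, 2026.

\bibitem[CMSW25]{CMSW25} B.~Chin, E.~Mossel, Y.~Sohn, and A.~S. Wein, \emph{Stochastic block models with many communities and the Kesten--Stigum bound}, arXiv:2503.03047, 2025.

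\bibitem[CV06]{CV06} F.~Comets and V.~Vargas, \emph{Majorizing multiplicative cascades for directed polymers in random media}, ALEA \textbf{2} (2006).

\bibitem[DMW23]{DMW23} A.~Dhawan, C.~Mao, and A.~S. Wein, \emph{Detection of dense subhypergraphs by low-degree polynomials}, arXiv:2304.08135, 2023.

\bibitem[Hop18]{Hop18} S.~B. Hopkins, \emph{Statistical inference and the sum of squares method}, Ph.D. thesis, Cornell University, 2018.

\bibitem[HWX18]{HWX18} B.~Hajek, Y.~Wu, and J.~Xu, \emph{Recovering a hidden community beyond the Kesten--Stigum threshold in $O(|E|\log^*|V|)$ time}, J. Appl. Probab. \textbf{55} (2018).

\bibitem[KWB22]{KWB22} D.~Kunisky, A.~S. Wein, and A.~S. Bandeira, \emph{Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio}, in Mathematical Analysis, its Applications and Computation, Springer, 2022.

\bibitem[Mon15]{Mon15} A.~Montanari, \emph{Finding one community in a sparse graph}, J. Stat. Phys. \textbf{161} (2015), 273--299.

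\bibitem[SW25]{SW25} Y.~Sohn and A.~S. Wein, \emph{Sharp phase transitions in estimation with low-degree polynomials}, STOC, 2025.

\bibitem[VAC15]{VAC15} N.~Verzelen and E.~Arias-Castro, \emph{Community detection in sparse random networks}, Ann. Appl. Probab. \textbf{25} (2015), 3465--3510. Numbering refers to arXiv:1308.2955.

\end{thebibliography}

\end{document}
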